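# Non-Convergence of Gradient Descent-Ascent for Risk-Averse Optimal Control with Analytic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the subsequential convergence proved by Velho, Auriol and Bonalli for risk-averse control of control-affine systems cannot be upgraded to convergence of the controls by assuming tame data. We construct one explicit problem with a linear stochastic differential equation, a quadratic control cost, and a bounded terminal cost that is both real analytic and semialgebraic. For every finite law-invariant coherent risk measure on $L^1$, every small concavifying parameter $\gamma>0$, every initial control outside two proper closed subspaces, and all suitably small constant steps, the iterates wind forever around a circle of optimal controls. They approach this circle more slowly than any power of the iteration count. In contrast, every finite-sample CV@R version of the problem gives convergent iterates for such steps. A second problem, with additive noise and an analytic cost tuned to $\gamma$ and to the risk level, shows that the risk term alone can be responsible: the iterates converge for the expectation, and fail to converge for CV@R from an open set of initial data.

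**Keywords:** Gradient descent-ascent, Coherent risk measures, Stochastic optimal control, Łojasiewicz inequality, Counterexample

## 1. Introduction

Risk-averse optimal control replaces the expectation of a random cost by a risk measure, so that rare and expensive trajectories receive more weight. In continuous time such problems are solved iteratively. One then wants to know whether the computed controls settle down, and how fast.

Velho, Auriol and Bonalli [1] apply gradient descent-ascent to the dual representation of a coherent risk measure, made strongly concave by a parameter $\gamma>0$. For control-affine dynamics and a quadratic control cost (their Setting B), they prove that the increments vanish and that weak limit points are critical up to $O(\gamma)$. Their analysis follows Chen, Zhou, Xu and Liang [2], who obtain more in finite dimension: the whole sequence converges when a Lyapunov function has the Kurdyka–Łojasiewicz property. No counterpart of this statement is given in [1].

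There are good reasons to expect one for tame data. Descent methods converge on analytic functions [3], and the Kurdyka–Łojasiewicz property holds for semialgebraic functions [4, 5]. For deterministic control-linear systems with analytic data, Scagliotti [6] proves convergence of the gradient flow from $H^1$ initial controls. Analytic losses averaged over compactly supported data are covered as well [7].

The classical examples of non-convergence do not contradict this expectation, since a flat, non-analytic function is written into their cost. This is the case for the spirals of [3, 8] and for the recent discrete-time example of Besançon and Le [9]. Park and Pego [10] obtain non-convergence with a cubic nonlinearity, but their mechanism needs infinitely many degrees of freedom.

In this paper, we show that the noise can create a flat spiral out of algebraic data. Our contributions are the following.

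1. We give a problem in Setting B whose data are semialgebraic, and analytic in the state and the control, on which the iterates have a whole circle of limit points (Theorem 5.1). This single problem works for every finite law-invariant coherent risk measure on $L^1$, including the expectation, for all small $\gamma>0$ and suitably small steps. Only two proper closed subspaces of initial controls are excluded. No polynomial rate holds for the distance to the optimal set.
2. Given a CV@R level and a small $\gamma>0$, we give an analytic problem with additive noise on which the risk-neutral scheme converges, while the risk-averse scheme fails to converge from an open set of initial data (Theorem 5.2).
3. We show that all finite-sample CV@R versions of the first problem give convergent iterates under the same type of step condition (Proposition 6.1).

We know of no earlier example with the first or the second property. Two classical ideas enter the construction. One is Stieltjes' observation that an oscillating weight can annihilate all the moments of a log-normal law [11], which we use through a contour shift familiar from Mordell's integral [12]. The other is to make the *law* of the cost affine in a parameter, as in the binary lotteries of Roth and Malouf [13].

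Section 2 collects facts on risk measures, and Section 3 builds the two problems. Section 4 recalls the algorithm. Section 5 contains the main results, and Section 6 treats sampled problems. Technical proofs are in the Appendix.

## 2. Notations and Preliminary Results

Let $W$ be a scalar Wiener process. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for $L^2$ norms, and we identify $\mathbb C$ with $\mathbb R^2$.

Let $\rho$ be a finite coherent risk measure on $L^1$. Then $\rho(Z)=\max_{\zeta\in\mathcal A}\mathbb E[\zeta Z]$, where $\mathcal A=\partial\rho(0)$ is a closed convex set of probability densities, all bounded by some $\kappa\ge1$ [14, Chapter 6]. For the expectation, $\mathcal A=\{1\}$. For $\mathrm{CV@R}_\alpha$, it consists of all densities bounded by $\kappa=1/\alpha$.

We always assume $0<\gamma\le 1/(2\kappa)$, and we set
$$\tilde\zeta\triangleq\zeta-\gamma\zeta^2,\qquad \rho_\gamma(Z)\triangleq\max_{\zeta\in\mathcal A}\mathbb E[\tilde\zeta Z].$$
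On $\mathcal A$ we have $\zeta/2\le\tilde\zeta\le\zeta$, and $\zeta\mapsto\tilde\zeta$ is $1$-Lipschitz. For bounded $Z\ge1$ the maximizer is unique by strong concavity, and we denote it by $\zeta_Z$. Let $\mathcal P$ be the $L^2$ projection onto $\mathcal A$.

**Lemma 2.1.** *Let $Z,Z'\ge1$ be bounded.*

1. *If $0<\beta Z\le1$, then $\|\mathcal P(\zeta+\beta(1-2\gamma\zeta)Z)-\zeta_Z\|\le(1-2\beta\gamma)\|\zeta-\zeta_Z\|$ for $\zeta\in\mathcal A$.*
2. *We have $\|\zeta_Z-\zeta_{Z'}\|\le\|Z-Z'\|/(2\gamma)$.*
3. *We have $0\le\rho_\gamma(Z')-\rho_\gamma(Z)-\mathbb E[\tilde\zeta_Z(Z'-Z)]\le\|Z'-Z\|^2/(2\gamma)$.*
4. *On the Wiener space, if $\rho$ is law invariant, then so is $\rho_\gamma$.*

The proof is in Appendix A.1.

## 3. Problem Formulation

### 3.1. Common structure

We take the horizon $T=6$ and open-loop controls in $\mathcal U=L^2([0,6],\mathbb R^3)$, so the feedback term of [1] is zero. The tent functions
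$$\chi_j(t)\triangleq\sqrt3\,\big(1-|2(t-j)-1|\big)_+,\qquad j=0,\dots,5,$$
are supported in $[j,j+1]$ and are orthonormal.

Both problems contain the state equation $dY=\chi_0u\,dt$, $Y(0)=0$. We write $Y=(w,r)\in\mathbb C\times\mathbb R$ for its terminal value, and $N\triangleq1+|Y|^2$. The decomposition $u=\chi_0Y+u^\perp$ identifies $u$ isometrically with $(Y,u^\perp)$. The cost is
$$J(u)=S(u)+R(Y),\qquad S(u)\triangleq\|u\|^2+1+\frac2N=\|u^\perp\|^2+N+\frac2N, \tag{1}$$
where $R(Y)$ is a random terminal cost. The function $S$ attains its minimum $S_*=2\sqrt2$ on a two-dimensional sphere. This sphere and its equator are
$$\Sigma\triangleq\{u^\perp=0,\ N=\sqrt2\},\qquad \mathcal C\triangleq\Sigma\cap\{r=0\}.$$
Near $\Sigma$, with $d=\operatorname{dist}(u,\Sigma)$, the quantities $S-S_*$ and $\|\nabla S\|$ are of exact order $d^2$ and $d$.

We next define the spiral. For $\tau>0$ and an integer $k\ge1$, let
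$$f(w,\tau)\triangleq e^{-(\ln\tau)^2/(2\pi)}\Big[\big(\operatorname{Im}(w\tau^{i/2})\big)^2+2\tau\Big],\qquad F_k(Y)\triangleq N^{-k}f(w,r^2).$$
Extended by $0$ for $\tau\le0$, the function $f$ is smooth. Thus $F_k\ge0$ is smooth and vanishes exactly where $r=0$. For $r\neq0$, write
$$w=|w|e^{i\theta},\qquad s=-\ln|r|,\qquad\varphi=\theta-s,\qquad M=e^{-2s^2/\pi},$$
and put $M=0$ when $r=0$. Then
$$F_k=N^{-k}M\,\big(|w|^2\sin^2\varphi+2r^2\big). \tag{2}$$

Both problems will satisfy the following assumptions.

- **(H1)** $R$ is bounded, $R\ge-1/2$, and $R$ is even in $w$ and in $r$. It is $C^2$ in $Y$, and $\sup_Y(|\nabla R|+|\nabla^2R|)$ is square integrable.
- **(H2)** $\rho_\gamma(S_*+R(Y))=h(F_k(Y))$ for some $k$ and some $C^1$ function $h$ with $h'>0$.

**Lemma 3.1.** *The functions $F_k$ have the following properties.*

1. *Near $\mathcal C$ and for $r\ne0$, we have $|\nabla F_k|=O(sM/|r|)$ and*
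$$\frac{\partial_rF_k}{r}=\frac{|w|^2M}{N^kr^2}\Big[\sin2\varphi+\frac{4s}\pi\sin^2\varphi+O(sr^2)\Big].$$
2. *If $w\ne0$ and $0<|r|<1$, there is a vector $\mathbf t\perp Y$ with $\mathbf t\cdot\nabla F_k\ge MN^{-k}$. Near $\mathcal C$ it satisfies $|\mathbf t|=O(r^{-2})$.*
3. *We have $|\nabla F_1|\le20$ on $\mathbb R^3$.*

*Proof.* Item 1 follows from (2), since $r\partial_r\varphi=1$ and $r\partial_rM=4sM/\pi$.

For item 2, increase $r^2$ at unit speed while keeping $|Y|$ and $\varphi$ fixed, and let $\mathbf t$ be the velocity. Then $M$ increases because $|r|<1$, and the last factor in (2) has derivative $2-\sin^2\varphi\ge1$. The speeds of $r$ and $\theta$ are $1/(2|r|)$ and $1/(2r^2)$.

For item 3, the gradient with $s$ frozen has norm at most $4$. The dependence on $s$ contributes at most $e^{s}M(1+8|s|/\pi)\le3e^{2|s|-2s^2/\pi}\le3e^{\pi/2}<15$. ∎

### 3.2. Problem I: linear dynamics and an algebraic cost

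We add states $V_1,V_2\in\mathbb R$, $P_1,P_2\in\mathbb C$ and $B\in\mathbb R^3$, governed by
$$\begin{aligned}
dV_j&=e^{\pi/4}\chi_0u_3\,dt+\sqrt{\pi/2}\,\chi_jV_j\,dW, & V_j(0)&=0,\\
dP_j&=i\sqrt{2\pi}\,\chi_jP_j\,dW, & P_j(0)&=e^{-\pi},\\
dB&=(\chi_3,\chi_4,\chi_5)\,dW, & B(0)&=0.
\end{aligned}$$
Let $\xi_j=\sqrt{2\pi}\int_0^6\chi_j\,dW\sim\mathcal N(0,2\pi)$. At the final time,
$$V_j=re^{\xi_j/2},\qquad P_j=e^{i\xi_j},\qquad B\sim\mathcal N(0,I_3),$$
and $\xi_1,\xi_2,B$ are independent.

Define the following rational functions of the state:
$$Q_j\triangleq\frac{2P_j/(1+|P_j|^2)-e^{-\pi}}{1+V_j^2},\qquad D\triangleq\frac B{1+|B|^2},$$
$$A\triangleq\frac{\operatorname{Re}(\bar wQ_1)\operatorname{Re}(\bar wQ_2)+2r^2\operatorname{Re}(Q_1\overline{Q_2})}{10\,N}.$$
They satisfy $|D|\le1/2$ and $|A|\le1/4$ on the whole state space. We set
$$R\triangleq G(D,A),\qquad G(D,a)\triangleq\frac{2(D_3+a|D|^2)}{1+\sqrt{1+4aD_3+4a^2|D|^2}}.$$

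The radicand is at least $1/2$. The number $G(D,a)$ is the unique solution $x\in[-|D|,|D|]$ of
$$x+a(x^2-|D|^2)=D_3, \tag{3}$$
because the left side is an increasing bijection of this interval. In particular $|R|\le1/2$.

The terminal cost $1+2/N+G(D,A)$ is therefore positive, real analytic and semialgebraic on $\mathbb R^{12}$, with bounded derivatives of every order. Problem I belongs to Setting B of [1], and it depends neither on $\rho$ nor on $\gamma$.

Although $Q_j$ is rational in $r$ for each realization of the noise, its mean is flat at $r=0$ and rotates as $r\to0$.

**Lemma 3.2.** *For $\xi\sim\mathcal N(0,2\pi)$ and $r\ne0$,*
$$\mathbb E\left[\frac{e^{i\xi}-e^{-\pi}}{1+r^2e^\xi}\right]=-i\,e^{-3\pi/4}\,e^{-s^2/\pi}\,e^{is}.$$
*For $r=0$ the expectation is $0$.*

*Proof.* The density of $\xi$ is $n(z)=(2\pi)^{-1}e^{-z^2/(4\pi)}$, and
$$n(z+2\pi i)\,e^{i(z+2\pi i)}=e^{-\pi}n(z).$$
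Hence the expectation is the integral of $n(z)e^{iz}/(1+e^{z-2s})$ along the positively oriented boundary of the strip $0\le\operatorname{Im}z\le2\pi$. The integrand has Gaussian decay in the strip. Its only pole there is $z_0=2s+i\pi$, with residue $-n(z_0)e^{iz_0}$. The residue theorem gives the formula. For $r=0$, use $\mathbb E[e^{i\xi}]=e^{-\pi}$. ∎

From now on, $\Phi(u)\triangleq\rho_\gamma(J(u))$ denotes the $\gamma$-approximated cost of [1].

**Proposition 3.3.** *In Problem I, (H1) holds, and $J(u)$ has the same law as*
$$S(u)+G\big(D,c_0F_1(Y)\big),\qquad c_0\triangleq e^{-3\pi/2}/10.$$
*If $\rho$ is law invariant, then (H2) holds with $k=1$, the set of minimizers of $\rho(J(u))$ is $\mathcal C$, and*
$$\nabla\Phi=p\,\nabla S+q\,\nabla F_1 \tag{4}$$
*for continuous functions $p$ and $q$ on $\mathcal U$ with $1/2\le p\le1$ and $0<q\le c_0$.*

*Proof.* The function $R$ is even in $w$ and in $r$. Its first two derivatives in $Y$ are bounded by a multiple of $1+e^{\xi_1}+e^{\xi_2}$. This gives (H1).

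By Lemma 3.2 and the independence of $Q_1$ and $Q_2$, we have $\mathbb E[A]=c_0F_1(Y)$. The vector $D$ is rotation invariant in $\mathbb R^3$ and independent of $A$. Given $|D|$, its coordinate $D_3$ is therefore uniform on $[-|D|,|D|]$. By (3), for $|x|\le|D|$,
$$\mathbb P\big(R\le x\ \big|\ |D|,A\big)=\frac{x+A(x^2-|D|^2)+|D|}{2|D|}.$$
This is affine in $A$. Averaging over $A$ thus amounts to replacing $A$ by its mean, which proves the identity in law.

Differentiating (3) gives $\partial_aG=(|D|^2-G^2)/(1+2aG)$, which lies in $(0,1]$ almost surely. A coherent risk measure strictly increases under an almost surely strict increase of its argument, by its dual representation. Hence $\rho(J(u))$ is minimal exactly when $S=S_*$ and $F_1=0$.

Finally, Lemma 2.1 shows that $\Phi=\Psi(S,c_0F_1)$, where $\Psi(\sigma,a)\triangleq\rho_\gamma(\sigma+G(D,a))$ is $C^1$. Its partial derivatives are $\mathbb E[\tilde\zeta]\in[1/2,1]$ and $\mathbb E[\tilde\zeta\,\partial_aG]\in(0,1]$, where $\zeta$ is the corresponding maximizer. This proves (4) and (H2). ∎

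### 3.3. Problem II: additive noise

The state is now $(Y,B)\in\mathbb R^4$, with $dB=\chi_1dW$ and $B(0)=0$.

**Proposition 3.4.** *Let $\rho=\mathrm{CV@R}_\alpha$, with $0<\alpha<1$ and $0<\gamma\le\alpha/2$. There is a real analytic function $R(Y,B)$, bounded together with its first two derivatives, such that (H1) holds, (H2) holds with an affine $h$, and $\mathbb E[R]$ is a rational function of $r$.*

The construction is in Appendix A.2. Problem II is the resulting problem (1), which again belongs to Setting B. Here the spiral is present in $\rho_\gamma(J)$ and absent from $\mathbb E[J]$.

## 4. Descent-Ascent Algorithm

The update rule of [1] is
$$\begin{aligned}u_{n+1}&=u_n-\eta\,\mathbb E[\tilde\zeta_n\nabla J(u_n)],\\ \zeta_{n+1}&=\mathcal P\big(\zeta_n+\beta(1-2\gamma\zeta_n)J(u_n)\big).\end{aligned} \tag{5}$$
We write $\zeta_u=\zeta_{J(u)}$ and
$$\Delta_n\triangleq u_{n+1}-u_n,\qquad e_n\triangleq\|\zeta_n-\zeta_{u_n}\|,\qquad H(u,\zeta)\triangleq\Phi(u)+\gamma\|\zeta-\zeta_u\|^2.$$
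A subscript $n$ denotes evaluation at the $n$-th iterate.

Fix $\varrho>0$. Below, $c$ and $C$ are positive constants that depend only on $\varrho$, $\kappa$ and the bounds in (H1). We work under the condition
$$\|u_0\|\le\varrho,\qquad\zeta_0\in\mathcal A,\qquad0<\beta\le c,\qquad0<\eta\le c\,\beta\gamma^2. \tag{6}$$
For fixed $\beta$ and small $\gamma$, this includes the steps $\eta=O(\gamma^3)$ used in [1]. The next lemma is the usual two-time-scale estimate [1, 2, 15], in the form we need. Its proof is in Appendix A.3.

**Lemma 4.1.** *Assume (H1), and (6) with $c$ small enough. Then $(u_n)$ is bounded and stays in a finite-dimensional subspace. Moreover,*
$$\|\Delta_n+\eta\nabla\Phi(u_n)\|\le C\eta e_n,\qquad e_{n+1}\le(1-2\beta\gamma)e_n+\frac C\gamma\|\Delta_n\|, \tag{7}$$
$$H_{n+1}\le H_n-\beta\gamma^2e_n^2-\frac{\|\Delta_n\|^2}{4\eta}, \tag{8}$$
$$|w_{n+1}-w_n|\le|w_n|/2,\qquad|r_{n+1}-r_n|\le|r_n|/2. \tag{9}$$
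*In particular $e_n\to0$ and $\Delta_n\to0$, and the limit points of $(u_n)$ form a compact connected set of critical points of $\Phi$.*

We will also use the following consequence of the evenness in (H1):
$$\|\nabla_wR\|+\|\nabla_wJ\|\le C|w|,\qquad\|\partial_rR\|+\|\partial_rJ\|\le C|r|. \tag{10}$$

## 5. Non-Convergence Results

**Theorem 5.1.** *Consider Problem I. Let $\rho$ be any finite law-invariant coherent risk measure on $L^1$, and let $0<\gamma\le1/(2\kappa)$. Assume (6) with $c=c(\varrho,\kappa)$ small enough. If $w_0\ne0$ and $r_0\ne0$, then:*

1. *The set of limit points of $(u_n)$ is the whole circle $\mathcal C$. In particular, $(u_n)$ does not converge, even weakly.*
2. *For all large $n$, we have $\operatorname{dist}(u_n,\mathcal C)\ge\exp(-\sqrt{2\ln n})$.*

**Theorem 5.2.** *Fix $0<\alpha<1$ and $0<\gamma\le\alpha/2$, and consider the corresponding Problem II. Assume (6) with $c$ small enough.*

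1. *For $\rho=\mathrm{CV@R}_\alpha$, both conclusions of Theorem 5.1 hold for all $(u_0,\zeta_0)$ in a nonempty relatively open subset of $\mathcal U\times\mathcal A$.*
2. *For $\rho=\mathbb E$, the sequence $(u_n)$ converges strongly from every initial control.*

### 5.1. Winding around the circle

Both theorems rest on the following statement.

**Proposition 5.3.** *Assume (H1), (H2), and (6) with $c$ small enough. If $r_0\neq0$ and $\operatorname{dist}(u_n,\mathcal C)\to0$, then both conclusions of Theorem 5.1 hold.*

*Proof.* By (9), $r_n\ne0$ for all $n$. Hence $s_n$ is finite and tends to $+\infty$. We only consider large $n$, and the constants in $O(\cdot)$ may depend on anything except $n$. Set
$$d_n\triangleq\operatorname{dist}(u_n,\Sigma),\qquad m_n\triangleq s_nM_n/|r_n|.$$
Note that $m_n=O(|r_n|^j)$ for every $j$.

*Step 1: decomposition of the update.* Let $\zeta^\circ_u$ be the maximizer for $S_*+R(Y)$. By Lemma 2.1 and (H2),
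$$\|\zeta_u-\zeta_u^\circ\|\le\frac{S(u)-S_*}{2\gamma},\qquad\mathbb E[\tilde\zeta^\circ_u\nabla R]=h'(F_k)\nabla F_k. \tag{11}$$
Put $p_n=\mathbb E[\tilde\zeta_n]\in[1/2,1]$ and $q_n=h'(F_k(Y_n))$, so that $q_n\to h'(0)>0$. Then
$$\Delta_n=-\eta\big(p_n\nabla S(u_n)+q_n\nabla F_k(Y_n)+\mathcal E_n\big), \tag{12}$$
where $\mathcal E_n=\mathbb E[(\tilde\zeta_n-\tilde\zeta^\circ_{u_n})\nabla R(Y_n)]$. We have $|\mathcal E_n|\le C(e_n+d_n^2/\gamma)$. By (10), the $r$-component of $\mathcal E_n$ satisfies the same bound with an extra factor $|r_n|$.

*Step 2: the errors are as flat as the spiral.* The eigenvalues of $\nabla^2S$ normal to $\Sigma$ are $2$ and $8-4\sqrt2\in(2,3)$. Hence, for $\eta\le1/4$, the map $u\mapsto u-\eta p_n\nabla S(u)$ multiplies small distances to $\Sigma$ by at most $1-\eta$. Using (7), (12), Lemma 3.1 and $d_n\to0$, we obtain
$$\begin{aligned}d_{n+1}&\le(1-\eta/2)\,d_n+C_0\eta\,e_n+O(m_n),\\ e_{n+1}&\le(1-2\beta\gamma)\,e_n+\frac{C_0\eta}\gamma(d_n+e_n)+O(m_n),\end{aligned}$$
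where $C_0$ is a constant of the same type as $C$. Let $\sigma_n\triangleq d_n+\gamma e_n/(4C_0)$. If $c$ is small enough, then
$$\sigma_{n+1}\le\vartheta\sigma_n+O(m_n),\qquad\vartheta=\max(1-\eta/4,\,1-\beta\gamma)<1.$$
Dividing this recursion by $b_n$ shows that
$$b_n>0,\quad m_n=O(b_n),\quad b_{n+1}/b_n\to1\quad\Longrightarrow\quad\sigma_n=O(b_n). \tag{13}$$

Since $\partial_rS=2(1-2/N^2)r$, the $r$-component of (12) gives
$$\frac{r_{n+1}-r_n}{r_n}=-\eta q_n\frac{\partial_rF_k(Y_n)}{r_n}+O(\sigma_n)=O\Big(\frac{m_n}{|r_n|}+\sigma_n\Big). \tag{14}$$
The right side tends to $0$, so (13) applies with $b_n=|r_n|$. Inserting the result in (14) yields $s_{n+1}-s_n=O(e^{-s_n})$. Since $\ln m_n=\ln s_n+s_n-2s_n^2/\pi$, it follows that $m_{n+1}/m_n\to1$. A second application of (13) gives
$$\sigma_n=O(m_n).$$

*Step 3: a barrier.* Choose the arguments $\theta_n$ of $w_n$ so that $\theta_{n+1}-\theta_n\to0$. Let
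$$\lambda_n\triangleq\frac{\eta q_n|w_n|^2M_n}{N_n^kr_n^2}>0,\qquad L_n\triangleq\sin2\varphi_n+\frac{4s_n}\pi\sin^2\varphi_n.$$
We have $m_n=\lambda_nO(s_n|r_n|)$ and $(m_n/r_n)^2=O(m_n)$. Therefore (12), (14) and Lemma 3.1 give
$$s_{n+1}-s_n=\lambda_n\big[L_n+O(s_n|r_n|)\big],\qquad\theta_{n+1}-\theta_n=\lambda_nO(s_n|r_n|). \tag{15}$$

Set $\delta_n=e^{-s_n/2}$ and $\psi_n=\theta_n-s_n+2\delta_n$. Since $s_n|r_n|=o(\delta_n)$, the mean value theorem and (15) yield
$$\psi_{n+1}-\psi_n=-\lambda_n\big[(1+o(1))L_n+o(\delta_n)\big].$$
In particular $|\psi_{n+1}-\psi_n|\le\delta_n$.

Suppose that $|\psi_n-j\pi|\le\delta_n$ for some integer $j$. Then $\varphi_n-j\pi\in[-3\delta_n,-\delta_n]$. Since $s_n\delta_n\to0$, this implies $L_n\le-\delta_n$, and hence $\psi_{n+1}>\psi_n$.

Consequently, from some index on, $\psi_n$ cannot cross any multiple of $\pi$ downwards. It is thus bounded below, and $\theta_n\ge s_n-O(1)\to+\infty$. The increments of $\theta_n$ tend to $0$, so every point of $\mathcal C$ is a limit point.

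*Step 4: the rate.* By (15), $s_{n+1}-s_n=O(s_ne^{2s_n-2s_n^2/\pi})$. As $2/\pi>1/2$, the increments of $e^{s_n^2/2}$ tend to $0$. Hence $e^{s_n^2/2}\le n$ for large $n$, and
$$\operatorname{dist}(u_n,\mathcal C)\ge|r_n|=e^{-s_n}\ge e^{-\sqrt{2\ln n}}.\qquad∎$$

### 5.2. Proof of Theorem 5.1

By Propositions 3.3 and 5.3, it suffices to show that all limit points lie on $\mathcal C$.

We first locate the critical points of $\Phi$, using (4). They satisfy $u^\perp=0$, and we distinguish three cases.

- If $|Y|\ge1$, then $\|p\nabla S\|\ge1/2>20c_0\ge|q\nabla F_1|$. The point is not critical.
- If $|Y|<1$, $w\ne0$ and $r\ne0$, the vector $\mathbf t$ of Lemma 3.1 satisfies $\mathbf t\cdot\nabla S=0$ and $\mathbf t\cdot\nabla F_1>0$. The point is not critical.
- If $r=0$, then $\nabla F_1=0$. A critical point is then the origin or a point of $\mathcal C$.

All critical points thus lie on $\mathcal C$ or on the segment $I=\{u^\perp=0,\ w=0,\ |r|<1\}$. These two sets are at positive distance, so the connected limit set is contained in one of them. Suppose that it is contained in $I$, so that $w_n\to0$.

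Set $\Lambda\triangleq p(1-2/N^2)-qF_1/N$. By (2) and (4), on all of $\mathcal U$,
$$w\cdot\nabla_w\Phi\le2\,(\Lambda+qM/N)\,|w|^2.$$
We claim that $\Lambda+qM/N<0$ at every critical point in $I$. At the origin this quantity equals $-p$. At any other critical point in $I$, the equation $\partial_r\Phi=0$ reads
$$\Lambda=-\frac qN\,\partial_\tau f(0,r^2)\le-\frac{2qM}N,$$
because $M$ increases with $r^2$ for $|r|<1$. This proves the claim.

By continuity and compactness of the limit set, there is $c_1>0$ such that $w_n\cdot\nabla_w\Phi(u_n)\le-c_1|w_n|^2$ for large $n$. With (10), we obtain
$$w_n\cdot w_{n+1}\ge\big(1+\eta(c_1-Ce_n)\big)|w_n|^2.$$
Hence $|w_n|$ is eventually nondecreasing. It is never zero by (9), which contradicts $w_n\to0$. ∎

### 5.3. Proof of Theorem 5.2

Let $\rho=\mathrm{CV@R}_\alpha$. We first show that all critical points of $\Phi$ close enough to $\mathcal C$ lie on $\mathcal C$. At such a point, (11) gives
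$$0=\mathbb E[\tilde\zeta_u]\nabla S+h'\nabla F_k+O(d^2),\qquad d=\operatorname{dist}(u,\Sigma).$$
Since $\|\nabla S\|$ has exact order $d$, we get $d=O(|\nabla F_k|)$.

If $r=0$, then $d=0$ and $u\in\mathcal C$. If $r\ne0$, we take the scalar product with the vector $\mathbf t$ of Lemma 3.1 and obtain
$$M=O(d^2r^{-2})=O(s^2M^2r^{-4}).$$
This is impossible for small $r$.

Next, testing the maximum that defines $\Phi$ with $\zeta^\circ_u$ gives
$$\Phi(u)\ge h(F_k(Y))+\tfrac12(S(u)-S_*),$$
while $\Phi=h(0)$ on $\mathcal C$. For small $\varepsilon_0>0$, the set $\{\Phi\le h(0)+\varepsilon_0\}$ is therefore close to $\mathcal C$ and contains no other critical point. The set
$$\{(u,\zeta)\in\mathcal U\times\mathcal A:\ H(u,\zeta)<h(0)+\varepsilon_0,\ r\ne0\}$$
is nonempty, bounded and relatively open. For initial data in it, (8) keeps $\Phi(u_n)\le h(0)+\varepsilon_0$. By Lemma 4.1, all limit points lie on $\mathcal C$, and Proposition 5.3 proves item 1.

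Item 2 follows from Proposition 3.4 and case (a) of Proposition 6.1 below. ∎

## 6. Sampled Problems

In computations, the Wiener measure is replaced by finitely many samples. For CV@R, this removes the phenomenon of Theorem 5.1.

**Proposition 6.1.** *Under the assumptions of Lemma 4.1, the sequence $(u_n,\zeta_n)$ converges strongly in each of the following cases:*

- *(a) $\rho=\mathbb E$ and $\mathbb E[R(Y)]$ is semialgebraic;*
- *(b) the probability space is finite, $\rho=\mathrm{CV@R}_\alpha$, and every realization of $R$ is semialgebraic in $Y$.*

*Case (b) covers Problem I with any finite sample of $(\xi_1,\xi_2,B)$.*

*Proof.* This is the standard argument of [2, 3]. Lemma 4.1 holds on any probability space. In both cases the iterates lie in a finite-dimensional space on which $H$ is locally Lipschitz and semialgebraic.

Let $H_\infty=\lim H_n$ and $\ell_n=\|\Delta_n\|+e_n$. If $H_n=H_\infty$ for some $n$, then (8) shows that the sequence is eventually constant. Otherwise, we use the Łojasiewicz inequality [5]: near any point $\bar x$, a continuous semialgebraic function satisfies $|H(x)-H(\bar x)|^\vartheta\le K\operatorname{dist}(0,\partial H(x))$ for some $\vartheta\in(0,1)$ and $K>0$.

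Cover the compact limit set by finitely many such neighborhoods. By (7) and Lemma 2.1, the subgradients of $H$ at the $n$-th iterate are $O(\ell_n)$. Hence $(H_n-H_\infty)^\vartheta=O(\ell_n)$ for some $\vartheta\in(0,1)$. Together with (8) and concavity, this gives
$$\ell_n=O\big((H_n-H_\infty)^{1-\vartheta}-(H_{n+1}-H_\infty)^{1-\vartheta}\big).$$
Thus $\sum\|\Delta_n\|<\infty$ and $(u_n)$ converges. Since $e_n\to0$, so does $(\zeta_n)$. ∎

## 7. Conclusion and future directions

We showed that linear dynamics and an analytic semialgebraic cost are not enough to turn the limit-point guarantee of [1] into convergence of the controls. They do not give a polynomial rate of approach to the optimal set either. A convergence theorem for the whole sequence therefore needs a further assumption, for instance on the way the noise enters. Problem II shows that it also cannot be deduced from tameness of the risk-neutral objective.

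Our examples rely on exact cancellations and on degenerate diffusions, and we do not claim that they persist under perturbations of the data. It would be interesting to know whether the same behavior occurs with uniformly elliptic noise, or with additive noise and a semialgebraic cost. The risk-averse scheme with $\gamma=0$ is not treated here.

## Appendix A. Technical proofs

### A.1. Proof of Lemma 2.1

The first-order condition says that $\zeta_Z$ is a fixed point of
$$T_Z(\zeta)=\mathcal P\big((1-2\beta\gamma Z)\zeta+\beta Z\big).$$
Since $0\le1-2\beta\gamma Z\le1-2\beta\gamma$, item 1 follows.

On $\mathcal A$ we have $0\le1-2\gamma\zeta\le1$, so $\|T_Z(\zeta)-T_{Z'}(\zeta)\|\le\beta\|Z-Z'\|$. For small $\beta$, this gives
$$\|\zeta_Z-\zeta_{Z'}\|\le(1-2\beta\gamma)\|\zeta_Z-\zeta_{Z'}\|+\beta\|Z-Z'\|,$$
which is item 2.

The expression in item 3 lies between $0$ and $\mathbb E[(\tilde\zeta_{Z'}-\tilde\zeta_Z)(Z'-Z)]$, so item 3 follows from item 2.

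If $\rho$ is law invariant on an atomless space, then $\mathcal A$ is stable under equality in law. The supremum of $\mathbb E[\tilde\zeta Z]$ over all $\zeta$ with a given law is the integral of the product of the quantile functions of $\tilde\zeta$ and $Z$. Both facts are in [16, Section 4.5], and they give item 4. ∎

### A.2. Proof of Proposition 3.4

We prescribe the law of a variable $z$ whose positive part will be the optimal density.

Fix $b\in(1,1/\alpha)$, so that $2\gamma b<1$. Choose a polynomial $\nu_0$, positive on $[0,b]$, such that $(1-2\gamma z)\nu_0(z)$ is a probability density on $[0,b]$ with mean $1$. This can be done by mixing two such densities concentrated near $0$ and near $b$. Choose also polynomials $\nu_1$ and $\Pi$ with
$$\int_0^b\nu_1=1,\qquad\int_0^bz\nu_1=\int_0^bz^2\nu_1=0,$$
$$\Pi(0)=-\tfrac12,\qquad\Pi'(0)=2\gamma,\qquad\Pi(b)=\Pi'(b)=\Pi''(b)=0.$$

For small $\delta>0$, let
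$$x\triangleq\frac{\delta r^2}{1+r^2},\qquad\mu(x)\triangleq-\frac{\int_{-x}^0(1-2\gamma z)\nu_0}{\int_{-x}^b(1-2\gamma z)\nu_1}.$$
The function $\mu$ is rational, and $\mu(x)=O(x)$. For $z\in[-x,b]$, define
$$E_Y(z)\triangleq N^{-k}f\Big(w,\frac{(1+r^2)(z+x)}\delta\Big),\qquad K_Y\triangleq\Pi\cdot(E_Y-zE_Y'),$$
$$\nu_Y\triangleq\nu_0+\mu(x)\nu_1+\varepsilon K_Y''',$$
where primes denote derivatives in $z$.

Every derivative of $f$ is $O(1+|w|^2)$, uniformly in $\tau$. We fix $\delta$ small, then $k$ large, and then $\varepsilon>0$ small. In this way the derivatives of $K_Y$ in $(Y,z)$ up to order five are bounded, and $\nu_Y$ is bounded below by a positive constant.

The functions $K_Y,K_Y',K_Y''$ vanish at $-x$ and at $b$. Since $E_Y(0)=F_k(Y)$, we also have $K_Y(0)=-F_k/2$ and $K_Y'(0)=2\gamma F_k$. Integration by parts gives
$$\int_{-x}^bK_Y'''=\int_{-x}^bzK_Y'''=0,\qquad\int_0^bzK_Y'''=2\gamma F_k,\qquad\int_0^bz^2K_Y'''=F_k.$$
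Consequently $(1-2\gamma z)\nu_Y$ is a probability density on $[-x,b]$. A variable $z$ with this density satisfies
$$\mathbb E[z_+]=1,\qquad\mathbb E\Big[\frac{z_+^2}{1-2\gamma z}\Big]=\int_0^bz^2\nu_0+\varepsilon F_k(Y). \tag{16}$$

Let $z(Y,B)$ be the quantile of this law at the level given by the standard normal distribution function at $B$. The distribution function of the law is the sum of a rational function of $(r,z)$ and of $\varepsilon[(1-2\gamma z)K_Y''+2\gamma K_Y']$. It is thus jointly analytic for $z>-x$, with bounded first and second derivatives. Its $z$-derivative is bounded below. By the implicit function theorem, $z(Y,B)$ is analytic on $\mathbb R^4$, with bounded first and second derivatives.

Define $R$ by
$$Z\triangleq S_*+R=\frac{S_*}{1-2\gamma z}.$$
For small $\delta$ we have $R\ge-1/2$. The construction is even in $w$ and in $r$, so (H1) holds. Moreover,
$$\mathbb E[Z]=S_*\int_{-x}^b\big(\nu_0+\mu(x)\nu_1\big)$$
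is rational in $r$.

Finally, for $\zeta\in\mathcal A$,
$$\mathbb E[\tilde\zeta Z]=S_*+\mathbb E\big[\zeta(Z-S_*)-\gamma\zeta^2Z\big]=S_*+\gamma\,\mathbb E\big[Z(2z\zeta-\zeta^2)\big].$$
Over $\zeta\ge0$, the last integrand is pointwise maximal at $\zeta=z_+$. This variable belongs to $\mathcal A$, by (16) and because $b<1/\alpha$. Hence
$$\rho_\gamma(Z)=S_*+\gamma S_*\Big(\int_0^bz^2\nu_0+\varepsilon F_k(Y)\Big),$$
which is (H2) with an affine $h$. ∎

### A.3. Proof of Lemma 4.1

We have $\nabla J(u)=2u+\chi_0\nabla_Y(2/N+R)$. The iterates therefore stay in the span of $u_0$ and $\chi_0\mathbb R^3$. For $\eta\le1/2$, they satisfy $\|u_{n+1}\|\le(1-\eta)\|u_n\|+C\eta$, so they stay in a ball of radius $C$.

On this ball $1\le J\le C$, and both $J$ and $\nabla J$ are $C$-Lipschitz with values in $L^2$. By Lemma 2.1, $\nabla\Phi(u)=\mathbb E[\tilde\zeta_u\nabla J(u)]$, and this gradient is $(C/\gamma)$-Lipschitz. The same lemma gives (7), as soon as $c$ is small enough to ensure $\beta J\le1$.

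Using (7) and Young's inequality, we get
$$\Phi_{n+1}-\Phi_n\le-\frac{\|\Delta_n\|^2}\eta+Ce_n\|\Delta_n\|+\frac C\gamma\|\Delta_n\|^2\le-\frac{\|\Delta_n\|^2}{2\eta}+C\eta e_n^2.$$
Convexity of the square and (7) also give
$$\gamma e_{n+1}^2\le\gamma(1-2\beta\gamma)e_n^2+\frac C{\beta\gamma^2}\|\Delta_n\|^2.$$
Adding the two inequalities proves (8) when $c$ is small. The bounds (9) follow from (5) and (10).

Since $H\ge0$, summing (8) shows that $e_n\to0$ and $\Delta_n\to0$. Then $\nabla\Phi(u_n)\to0$ by (7). Finally, a bounded sequence in finite dimension whose increments tend to zero has a compact connected set of limit points. ∎
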